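# Generalization of Fair and Private Gibbs Classifiers: a Short Proof from Hoeffding's Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Oneto, Donini, Pontil, and Shawe-Taylor that bounds the risk and the fairness of the fair Gibbs classifier. The original argument applies the PAC-Bayes theorem repeatedly and solves an implicit inequality for a Kullback-Leibler divergence. We instead bound the density of the posterior pointwise by one sub-Gaussian quantity and apply Markov's inequality. The only concentration result needed is Hoeffding's lemma. The theorem follows with its original constants, for random group sizes, and with a smaller failure probability, and its logarithms of the sample sizes turn out to be unnecessary. We also give direct proofs of the companion stability and privacy bounds. Two claims in the privacy theorem are false as stated, and we provide counterexamples and corrected versions.

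*Keywords:* Algorithmic Fairness, Generalization, Gibbs Classifier, PAC-Bayes, Differential Privacy

## 1. Introduction

A classifier that is accurate and fair on its training set is useful only if both properties persist on new data. Oneto et al. [1] studied this question for a Gibbs posterior that penalizes both the empirical risk and the empirical violation of equal opportunity. Their central result [1, Theorems 2 and 3], which we call the main theorem, bounds three quantities: the divergence of this posterior from a distribution-dependent prior, the risk gap, and the fairness gap. They obtain companion bounds from algorithmic stability [1, Theorem 6] and from Differential Privacy (DP) [1, Theorem 9].

Two families of arguments are relevant. The first is the localized PAC-Bayes (PB) analysis of Catoni [2] and Lever et al. [3], which [1] follows. One bounds the divergence by generalization gaps, bounds these gaps by the divergence through the PB theorem, solves for the divergence, and substitutes back. Bastian et al. [4] recently sharpened the fairness inequality for arbitrary posteriors, again starting from a PB theorem. The second family exploits the small influence of each observation on the posterior [5–8].

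In this paper we prove the main theorem without a PB theorem and without a bound on the influence of an observation. We merge the two gaps into one nonnegative variable $V$, which also controls the density of the posterior with respect to the prior. A Chernoff bound then controls the posterior mean of $V$, and all three conclusions follow from that one estimate.

The closest work in method is Maurer's [7], which gives the simplest earlier analysis of the Gibbs posterior that we know and also bounds exponential moments directly. Its bounded-difference theorem [7, Theorem 3.4] does not yield the main theorem. First, it requires a worst-case bound on the influence of one observation, and this bound does not decrease with $n$ when a group may contain a single point. Second, even without the fairness penalty, its term $\gamma/n$ in the inverse temperature $\gamma$ is twice the leading term required here.

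Several ingredients are borrowed. The use of Jensen's inequality on the normalizing constant comes from [2, 3]. Pointwise changes of measure appear in [6, 7]. A union bound over Chernoff parameters is standard [9]. Our contribution is to combine them so that the PB theorem and the implicit inequality are no longer needed.

Section 2 fixes the notation. Section 3.1 contains the main theorem, Section 3.2 the companion results, and Section 4 our conclusions. Appendix A states the one result we import. Appendix B contains the proofs, with that of the main theorem in B.1–B.3.

## 2. Preliminaries

We use the setting of [1]. The dataset $d$ consists of $n$ i.i.d. observations $z_i=(x_i,s_i,y_i)$, with group $s_i\in\{1,2\}$ and label $y_i\in\{-1,+1\}$. Let $n_g$ be the number of observations with $s_i=g$ and $y_i=+1$, and set

$$m=\min(n_1,n_2),\qquad \frac1\nu=\frac1{n_1}+\frac1{n_2}.$$

These counts are random. The posterior below is defined only when $m\ge1$, so every failure event is understood to be intersected with $\{m\ge1\}$. All functions are assumed measurable.

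For a classifier $h\in\mathcal H$, let $R(h)$ and $\widehat R(h)$ be its true and empirical risks for a loss $\ell$ with values in $[0,1]$. Let $R_g(h)$ and $\widehat R_g(h)$ be its true and empirical risks for the zero-one loss $\ell_H$, conditional on $s=g$ and $y=+1$. Fairness is measured by

$$F=|D|,\quad \widehat F=|\widehat D|,\qquad\text{where}\quad D=R_1-R_2,\quad \widehat D=\widehat R_1-\widehat R_2 .$$

Before sampling, fix $\gamma>0$, $\lambda\ge0$, and a finite nonzero reference measure on $\mathcal H$. The prior $P$ and the posterior $Q$ have densities

$$p(h)\propto e^{-\gamma[R(h)+\lambda F(h)]},\qquad q_d(h)\propto e^{-\gamma[\widehat R(h)+\lambda\widehat F(h)]}.$$

We write $P[\cdot]$ and $Q[\cdot]$ for averages over $h$, so that $\mathrm{KL}[Q\|P]=Q[\ln (dQ/dP)]$. The Gibbs classifier $G_Q$ has $R(G_Q)=Q[R]$ and $F(G_Q)=|Q[D]|$, and likewise for the empirical quantities.

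Finally, define the normalized gaps

$$U=\sqrt{2n}\,(R-\widehat R),\qquad W=\sqrt{2\nu}\,(D-\widehat D),\qquad V=\max(|U|,|W|),$$

with $W=0$ if $m=0$, and put

$$\alpha=\frac{\gamma}{\sqrt{2n}}+\frac{\gamma\lambda}{\sqrt{2\nu}} .$$

The triangle inequality gives

$$\big|R(G_Q)-\widehat R(G_Q)\big|\le\frac{Q[V]}{\sqrt{2n}},\qquad \big|F(G_Q)-\widehat F(G_Q)\big|\le\frac{Q[V]}{\sqrt{2\nu}} . \tag{1}$$

## 3. Direct Bounds for Fair and Private Randomized Learning

Table 1 relates the results of this section to those of [1].

| Result of [1] | Tool used in [1] | Here | Outcome |
|---|---|---|---|
| Theorems 2 and 3 | PB theorem | Theorems 1 and 2 | Proved and strengthened |
| Theorem 6 | Stability implies generalization | Theorem 5(i) | Proved |
| Theorem 9, risk | DP implies generalization | Theorem 5(ii) | Proved |
| Theorem 9, fairness | DP implies generalization | Theorem 5(iii) | Refuted and corrected |
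| Theorem 9, privacy | Ratio of densities | Theorem 4(i) | Proved for equal counts, corrected otherwise |

*Table 1: Overview of the results.*

### *3.1. Fair Gibbs Classifiers*

The argument rests on two observations.

**Lemma 1.** *For every fixed $h\in\mathcal H$ and $\theta\ge0$,*

$$\mathbb E\,e^{\pm2\theta U(h)}\le e^{\theta^2},\qquad \mathbb E\,e^{2\theta V(h)}\le4e^{\theta^2}. \tag{2}$$

*Moreover, for every dataset with $m\ge1$,*

$$\frac{dQ}{dP}\le e^{\alpha V+\alpha P[V]} . \tag{3}$$

See Appendix B.1 for the proof. By (3), replacing $P$ with $Q$ in an exponential moment of $V$ shifts its parameter by $\alpha$ and costs a factor $e^{\alpha P[V]}$. This leads to the following estimate.

**Theorem 1.** *Fix $r\ge1$ and let $B=\alpha^2+2\alpha r+3\lfloor\alpha\rfloor$. Outside an event of probability at most $9e^{-r^2}$,*

$$Q[V]^2<B+r^2\qquad\text{and}\qquad \mathrm{KL}[Q\|P]<B .$$

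See Appendix B.2 for the proof. The main theorem now follows by comparing constants.

**Theorem 2** (main theorem of [1])**.** *Fix $\delta\in(0,1)$. Put $n_0=n$ and $L_j=\ln(2\sqrt{n_j}/\delta)$ for $j=0,1,2$. Put $a_0=\gamma/\sqrt{2n}$ and $a_g=\gamma\lambda/\sqrt{2n_g}$ for $g=1,2$. Define*

$$a=\sum_{j=0}^2a_j,\qquad b=2\sum_{j=0}^2a_j\sqrt{L_j},\qquad \mathrm{KL}_2=a^2+2a\sqrt b+b .$$

*Outside one event of probability at most $5\delta$,*

$$
\begin{aligned}
\mathrm{KL}[Q\|P]&<\mathrm{KL}_2,\\
\big|R(G_Q)-\widehat R(G_Q)\big|&<\sqrt{\frac{\mathrm{KL}_2+L_0}{2n}},\\
\big|F(G_Q)-\widehat F(G_Q)\big|&<\sqrt{\frac{\mathrm{KL}_2+L_1}{2n_1}}+\sqrt{\frac{\mathrm{KL}_2+L_2}{2n_2}} .
\end{aligned}
$$

See Appendix B.3 for the proof. These are Eqs. (29), (31), and (32) of [1], where the failure probabilities are $6\delta$, $7\delta$, and $8\delta$.

Note that Theorem 1 contains no logarithm of a sample size. At fixed confidence and bounded $\alpha$, it gives the rates $O(n^{-1/2})$ for the risk and $O(m^{-1/2})$ for the fairness. Note also that Eq. (B.2) of [1] identifies $Q[F]$ with $F(G_Q)$, although the two can differ. Our proof does not need this step.

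### *3.2. Fair and Private Sampling Algorithms*

The private algorithm of [1] releases a single draw $h\sim Q$. In this section $f$ denotes either that draw or $G_Q$. In the first case, probabilities include the draw. We begin with the risk, for which Lemma 1 again suffices.

**Theorem 3.** *For all constants $0<c<u$,*

$$\mathbb P\Big\{\alpha\le c,\ \ \sqrt{2n}\,\big|R(f)-\widehat R(f)\big|\ge u\Big\}\le2\cdot4^{c/u}\,e^{-u(u-2c)} .$$

See Appendix B.4 for the proof. For privacy and fairness, we use the parameter of [1],

$$\epsilon=\frac{2\gamma}{n}+\frac{2\gamma\lambda}{m}.$$

**Theorem 4.**

*(i) Let $d$ and $d'$ differ in one observation, both with $m\ge1$. If they have the same counts $(n_1,n_2)$, then $|\ln(q_d/q_{d'})|\le\epsilon$. In general $|\ln(q_d/q_{d'})|\le2\epsilon$, with $\epsilon$ computed from either dataset.*

*(ii) For every $\rho>0$,*

$$\mathbb P\Big\{\big|F(f)-\widehat F(f)\big|\ge\frac\epsilon2+\frac{\rho}{\sqrt{2\nu}}\Big\}\le2e^{-\rho^2}.$$

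See Appendix B.5 for the proof. Part (i) is the usual calculation for the exponential mechanism [10]. Part (ii) adapts the argument of Jung et al. [8, Appendix D], which conditions on the output (see also [5]). The companion bounds are special cases of Theorems 3 and 4.

**Theorem 5.** *Fix $\delta\in(0,1)$.*

*(i) Let $\rho=\sqrt{\ln(1/\delta)}$. Each of the following inequalities fails with probability at most $2\delta$:*

$$\big|R(f)-\widehat R(f)\big|<\frac{(4n\epsilon+1)\rho}{\sqrt{2n}},\qquad \big|F(f)-\widehat F(f)\big|<\frac\epsilon2+\frac\rho{\sqrt{2n_1}}+\frac\rho{\sqrt{2n_2}} .$$

*(ii) Let $\tau=\sqrt{\ln(3\sqrt2/\delta)/n}$. Then $\mathbb P\{\epsilon\le\tau,\ |R(f)-\widehat R(f)|\ge\tau\}\le2\delta/3$.*

*(iii) $\mathbb P\{|F(f)-\widehat F(f)|\ge\epsilon/2+\sqrt{\ln(2/\delta)/m}\}\le\delta$.*

See Appendix B.6 for the proof.

Part (i) implies [1, Theorem 6], whose thresholds contain additional nonnegative terms. Part (ii) implies the risk bound of [1, Theorem 9], because the condition on $\gamma$ in its Eq. (39) implies $\epsilon\le\tau$. That condition involves the random counts, so it appears inside the event.

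The fairness bound of [1, Theorem 9] has threshold $\sqrt{\ln(6\sqrt2/\delta)/m}$. Here we read its denominator $\min[n_{1,+}+n_{2,+}]$ as $m$, which only weakens the claim. Appendix B.7 shows that this bound is false. Part (iii) replaces it, with a threshold at most $3/2$ times as large under the condition in Eq. (41) of [1]. Appendix B.7 also shows that the privacy parameter $\epsilon$ can fail when an observation changes group.

## 4. Discussion and Conclusions

The proof in [1] rests on the PB theorem with constant $2\sqrt n$, whose usual proof combines the variational formula for the divergence, a binomial moment estimate, and Pinsker's inequality. That theorem is applied to three samples, under both the prior and the posterior, and the resulting inequality is solved for the divergence.

We have replaced these steps with the density bound (3) and one Chernoff computation. The divergence plays no role in the argument, and its bound is a by-product. The saving is possible because the main theorem concerns one explicit posterior. Statements that are uniform over all posteriors, such as [1, Theorem 1] and those of [4], are not needed for it and are not reproved here.

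## Appendix A. Known results

Besides the inequalities of Jensen and Markov, the proof of the main theorem uses only the following fact.

**Lemma 2** (Hoeffding [11])**.** *If $\xi$ takes values in $[0,1]$, then $\mathbb E\,e^{t(\xi-\mathbb E\xi)}\le e^{t^2/8}$ for every real $t$.*

## Appendix B. Proofs

### *Appendix B.1. Proof of Lemma 1*

*Proof.* Applying Lemma 2 to the $n$ independent losses gives $\mathbb E e^{\pm2\theta U(h)}\le e^{\theta^2}$. Conditionally on all the pairs $(s_i,y_i)$, the losses entering $\widehat R_1(h)$ and $\widehat R_2(h)$ are independent, with means $R_1(h)$ and $R_2(h)$. Lemma 2 therefore bounds the conditional mean of $e^{\pm2\theta W(h)}$ by $e^{\theta^2\nu(1/n_1+1/n_2)}=e^{\theta^2}$. This bound is trivial if $m=0$. Since $e^{2\theta V}$ is at most the sum of these four exponentials, (2) follows.

Next let $\Delta=\gamma(R-\widehat R)+\gamma\lambda(F-\widehat F)$. Since $|F-\widehat F|\le|D-\widehat D|$, we have $|\Delta|\le\alpha V$. By Jensen's inequality,

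$$\frac{dQ}{dP}=\frac{e^{\Delta}}{P[e^{\Delta}]}\le e^{\Delta-P[\Delta]}\le e^{\alpha V+\alpha P[V]}. \qquad\square$$

### *Appendix B.2. Proof of Theorem 1*

*Proof.* Let $\theta_k=r+k+\frac12$. Since $P$ does not depend on the data, (2) gives $\mathbb E\,P[e^{2\theta_kV}]\le4e^{\theta_k^2}$. By Markov's inequality,

$$\ln P[e^{2\theta_kV}]<\theta_k^2+r^2+k-\tfrac14\qquad\text{for all }k=0,1,2,\dots \tag{B.1}$$

outside an event of probability at most $\sum_{k\ge0}4e^{1/4-k-r^2}<9e^{-r^2}$. Fix a dataset satisfying (B.1).

For $k=0$ the right side of (B.1) equals $2\theta_0r$, so Jensen's inequality gives $P[V]<r$.

Now take $k=\lfloor\alpha\rfloor$, $u=\alpha+r$, and $t=2\theta_k-\alpha$. Then $|\theta_k-u|\le\frac12$, and hence $t\ge u+r-1\ge u$. By Jensen's inequality, (3), and (B.1),

$$
\begin{aligned}
t\,Q[V]\le\ln Q[e^{tV}]&\le\alpha r+\ln P[e^{2\theta_kV}]\\
&<\alpha r+\theta_k^2+r^2+k-\tfrac14\\
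&=tu+(\theta_k-u)^2+k-\tfrac14\ \le\ tu+k .
\end{aligned}
$$

Thus $Q[V]<u+k/u$. Squaring and using $k\le u^2$ gives $Q[V]^2<u^2+3k=B+r^2$. Finally, averaging the logarithm of (3) under $Q$ gives

$$\mathrm{KL}[Q\|P]\le\alpha\,(Q[V]+r)<\alpha^2+2\alpha r+k\le B. \qquad\square$$

### *Appendix B.3. Proof of Theorem 2*

*Proof.* We may assume $\delta<1/5$. Apply Theorem 1 with $r=\sqrt{\ln(2/\delta)}>3/2$, for which $9e^{-r^2}<5\delta$.

Since $\nu^{-1/2}\le n_1^{-1/2}+n_2^{-1/2}$, we have $\alpha\le a$. Since $r^2\le L_j$ for each $j$, we have $2ar\le b$. Also $3\lfloor a\rfloor\le2a\sqrt b$: the left side vanishes if $a<1$, and $b\ge3$ otherwise.

Hence $B\le\mathrm{KL}_2$. This proves the first inequality and gives $Q[V]<\sqrt{\mathrm{KL}_2+L_j}$ for each $j$. The other two follow from (1) and the same bound on $\nu^{-1/2}$. $\square$

### *Appendix B.4. Proof of Theorem 3*

*Proof.* Let $t=2(u-c)$. On the event $A=\{m\ge1,\ \alpha\le c\}$, (3) and Jensen's inequality give

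$$e^{\pm tQ[U]}\le Q[e^{\pm tU}]\le\iint e^{\pm tU(h)+cV(h)+cV(h')}\,dP(h)\,dP(h').$$

For fixed $h$ and $h'$, apply Hölder's inequality with exponents $2u/t$, $2u/c$, $2u/c$. By (2), the integrand has expectation at most $4^{c/u}e^{u^2}$. For either choice of $f$, Markov's inequality therefore bounds the probability of each tail, intersected with $A$, by $4^{c/u}e^{u^2-tu}=4^{c/u}e^{-u(u-2c)}$. $\square$

### *Appendix B.5. Proof of Theorem 4*

*Proof.* (i) A replacement changes $\widehat R$ by at most $1/n$ and each $\widehat R_g$ by at most $1/m$. If the counts are preserved, at most one $\widehat R_g$ changes. The exponent defining $q_d$ then changes by at most $\epsilon/2$, uniformly in $h$, and so does the logarithm of the normalizing constant. In general each changes by at most $\epsilon$.

(ii) Condition throughout on all the pairs $(s_i,y_i)$. The inputs $x_i$ are then independent, with laws $\mu_i$ say. Given also the draw $h\sim Q$, their joint density with respect to $\prod_i\mu_i$ is proportional to $q_d(h)$. Integrate out $x_{i+1},\dots,x_n$. By (i), any two values of the conditional $\mu_i$-density of $x_i$, given $h,x_1,\dots,x_{i-1}$, are within a factor $e^\epsilon$.

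For $y_i=+1$, let $\xi_i=\ell_H(h,z_i)\in\{0,1\}$. Its conditional odds are thus within a factor $e^\epsilon$ of its odds under $\mu_i$. The logistic function is $\frac14$-Lipschitz, so its conditional mean is within $\epsilon/4$ of $R_{s_i}(h)$. If $R_{s_i}(h)\in\{0,1\}$, the two means coincide.

Write $\widehat D(h)-D(h)=\sum_{i:\,y_i=+1}c_i\,(\xi_i-R_{s_i}(h))$, where $\sum|c_i|=2$ and $\sum c_i^2=1/\nu$. Applying Lemma 2 conditionally, from the last index to the first, and then averaging over $h$, we obtain for $t\ge0$

$$\mathbb E\,e^{\pm t(\widehat D(h)-D(h))}\le\exp\Big(\frac{t\epsilon}2+\frac{t^2}{8\nu}\Big).$$

By Jensen's inequality the same bound holds with $Q[\widehat D-D]$ in place of $\widehat D(h)-D(h)$. Markov's inequality with $t=2\rho\sqrt{2\nu}$ and the reverse triangle inequality finish the proof. $\square$

### *Appendix B.6. Proof of Theorem 5*

*Proof.* Both fairness bounds follow from Theorem 4(ii), because $\nu^{-1/2}\le n_1^{-1/2}+n_2^{-1/2}$ and $2\nu\ge m$.

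For the risk in (i) we may assume $\delta<1/2$, so that $\rho^2>\ln2$. Use Theorem 3 with $c=\gamma(1+\lambda)$ and $u=\rho+2c$. We always have $\alpha\le c$ and $2c\le n\epsilon\le4n\epsilon\rho$. Since $4^{c/u}\le e^{2c\rho}$, the failure probability is at most $2e^{-\rho^2}=2\delta$.

For (ii), the inequalities $n\ge2m$ and $2\nu\ge m$ give $\alpha\le\sqrt{2n}\,\epsilon/4$. Theorem 3 with $u=\sqrt{2n}\,\tau$ and $c=u/4$ gives the bound $2\sqrt2\,e^{-n\tau^2}=2\delta/3$. $\square$

### *Appendix B.7. Counterexamples to two claims of [1, Theorem 9]*

*Fairness.* Let $y=+1$ always, and let $(x,s)$ be uniform on $\{1,\dots,n^3\}\times\{1,2\}$. Let $\mathcal H$ consist of all maps from this set to $\{-1,+1\}$, with the counting measure. Take $\lambda=0$, $\gamma=\sqrt n/4$, and $\ell=\ell_H\cdot\mathbb 1\{s=2\}$. Then $n\epsilon^2=1/4$, so the conditions in Eqs. (39) and (41) of [1] both hold.

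With probability tending to one, the sample points are distinct. Under $Q$, the errors of $h$ at the points of the domain are then independent. At sampled points of group 2, an error has probability

$$\frac1{1+e^{\gamma/n}}=\frac12-\frac1{16\sqrt n}+O(n^{-3/2}).$$

At every other point it has probability $\frac12$. By Chebyshev's inequality, $\sqrt n\,D(h)\to0$ in probability. Since $n_g/n\to\frac12$, the central limit theorem shows that $\sqrt n\,\widehat D(h)$ converges in law to $N(\frac1{16},1)$.

Set $\delta=6\sqrt2\,e^{-v^2/2}$. The claimed threshold, multiplied by $\sqrt n$, tends to $v$. The limiting failure probability is therefore at least $\mathbb P\{N(0,1)\ge v-\frac1{16}\}$. The ratio of this quantity to $\delta$ tends to infinity with $v$. Hence the claim fails for a sufficiently large fixed $v$ and all large $n$.

*Privacy across groups.* Let $d$ consist of seven distinct positive observations with counts $(4,3)$. Obtain $d'$ by replacing a point $z$ of group 1 with a new point $z'$ of group 2. Both datasets have $m=3$. Let $\ell=\ell_H$ and $\mathcal H=\{h_1,h_2\}$, where $h_g$ errs exactly on $z$, $z'$, and one other sample point of group $g$.

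All empirical risks equal $2/7$. The pair $(\widehat F(h_1),\widehat F(h_2))$ equals $(\frac12,\frac1{12})$ on $d$ and $(\frac1{12},\frac12)$ on $d'$. As the relative reference weight of $h_1$ tends to zero,

$$\ln\frac{q_{d'}(h_1)}{q_d(h_1)}\to\frac{5\gamma\lambda}6 .$$

For $\lambda\ge2$ this exceeds $\epsilon=2\gamma/7+2\gamma\lambda/3$. $\square$
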